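# When Learning the Weights Pays: The Minimax Rate of Best-Effort Adaptation for Every Hypothesis Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** In best-effort adaptation, a learner reweights $m$ source points and $n\le m$ target points in order to predict well on the target. We ask when learning one weight per point is better than learning one weight per domain. Suppose the two domains are within total variation $\rho$, and let $\mathfrak R_k$ be the worst-case Rademacher complexity on $k$ points. For every hypothesis set and every bounded loss, we prove that the minimax discrepancy between the reweighted sample and the target is, up to absolute constants,
$$\mathfrak R_m+\rho\,\mathfrak R_{n\rho^2}.$$
Fixed weights and per-domain weights achieve only $\mathfrak R_m+\min\{\rho\mathfrak R_1,\mathfrak R_n\}$. Among classes with uniform convergence, learned weights therefore gain an unbounded factor exactly when $\sqrt k\,\mathfrak R_k$ is unbounded. The proof rests on a logarithm-free substitute for sup-norm covers: on any $n$ points, any bounded class lies within $O(\mathfrak R_k)$, in sup norm, of a class with Rademacher complexity $O(\mathfrak R_k\sqrt{k/n})$.

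## 1 Introduction

Suppose that a large labeled sample comes from a source $\mathcal Q$ that agrees with the target $\mathcal P$ except on a fraction $\rho$ of its mass. A smaller sample from $\mathcal P$ is also available. Training on the source incurs a bias of order $\rho$, and training on the target incurs the error of a small sample. Can the target points tell us how to reweight the source points, so that the result is much more accurate than either sample?

Awasthi, Cortes and Mohri (2023) call learning from two such samples *best-effort adaptation*. They propose algorithms that learn a weight for every point, and they test them on a simulated source with a corrupted fraction. Their simple baseline is *$\alpha$-reweighting*, which uses one weight per domain. Their bounds charge the total source weight times the discrepancy between the domains, and they show that this charge is tight for fixed weights. This leaves open whether learned weights can have a better rate than the baseline.

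We determine the optimal rate for every hypothesis set. Learned weights can put mass $1-\rho$ on the source and still have an error far below the discrepancy between the domains. For Lipschitz predictors in high dimension, their error can be nearly the square of the best error of $\alpha$-reweighting.

Rates faster than those of either sample are known under structural assumptions, such as smooth regression functions with singular designs, or particular relations between source and target risks (Hanneke and Kpotufe, 2024; Xiang et al., 2026). Here the distributions are only assumed to be close, the class is arbitrary, and the bounds match up to absolute constants. Appendix A discusses earlier work and the origin of our techniques.

Section 2 fixes notation. Section 3 states the upper and lower bounds and compares them with $\alpha$-reweighting. Section 4 presents the approximation theorem and the algorithm, with consequences for discrepancy estimation and for unknown $\rho$. The proofs are in Appendices B and C.

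## 2 Preliminaries

Let $\mathcal Z=\mathcal X\times\mathcal Y$, let $\mathcal H$ be a hypothesis set, and let $\ell$ be a loss with values in $[0,1]$. Write $F=\ell\circ\mathcal H$ for the loss class, which we take to be countable to avoid measurability questions. For a signed measure $\nu$, set
$$\|\nu\|=\sup_{f\in F}|\nu(f)|.$$
The two-sided labeled discrepancy is $\mathrm{Dis}(\mathcal P,\mathcal Q)=\|\mathcal P-\mathcal Q\|$.

The learner receives independent samples from $\mathcal Q^m$ and $\mathcal P^n$, with $m\ge n\ge1$. Their empirical measures are $\widehat{\mathcal Q}$ and $\widehat{\mathcal P}$. We identify a weight vector $\mathsf q$ in the simplex $\Delta_{m+n}$ with the measure $\sum_i\mathsf q_i\delta_{z_i}$ on the pooled sample. A minimizer of the $\mathsf q$-weighted loss has excess target risk at most $2\,\mathrm{Dis}(\mathcal P,\mathsf q)$.

Throughout, $\varepsilon$ is a vector of independent uniform signs. We use the centered worst-case Rademacher complexity
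$$\mathfrak R_k=\sup_{a,b\in\mathcal Z^k}\frac1k\,\mathbb E\Big\|\sum_{i=1}^k\varepsilon_i(\delta_{a_i}-\delta_{b_i})\Big\|,$$
and put $\mathfrak R_t=\mathfrak R_{\lceil t\rceil}$ for real $t>0$. We assume $\mathfrak R_1>0$. By symmetrization, an empirical measure on $k$ points has expected discrepancy at most $\mathfrak R_k$ from its distribution. Also, $\|\mathcal P-\mathcal Q\|\le\mathfrak R_1\mathrm{TV}(\mathcal P,\mathcal Q)$.

By *symmetric classification* we mean labels $\pm1$, a set $\mathcal H=-\mathcal H$ of functions into $[-1,1]$, and the loss $(1-yh(x))/2$. This includes the zero-one loss. In this case $\mathfrak R_k$ is exactly the usual worst-case Rademacher complexity of $\mathcal H$.

For $\rho\in(0,1]$ and $d\in[0,1]$, let $\mathcal D(\rho,d)$ be the set of pairs with $\mathrm{TV}(\mathcal P,\mathcal Q)\le\rho$ and $\mathrm{Dis}(\mathcal P,\mathcal Q)\le d$. Setting either parameter to $1$ removes that constraint. The letter $C$ and the symbols $\lesssim,\gtrsim$ refer to absolute constants.

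## 3 Minimax bounds for sample reweighting

**Theorem 1.** For all $F,m,n,\rho,d$, there is a rule choosing $\mathsf q\in\Delta_{m+n}$ from the samples such that, for all $(\mathcal P,\mathcal Q)\in\mathcal D(\rho,d)$,
$$\mathbb E\,\mathrm{Dis}(\mathcal P,\mathsf q)\lesssim\mathfrak R_m+\min\{d,\ \rho\,\mathfrak R_{n\rho^2}\}.$$

This rate cannot be improved for any class, even by methods that do not reweight.

**Theorem 2.** For all $F,m,n,\rho,d$, every estimator $\widehat\nu$ of $\mathcal P$ satisfies
$$\sup_{\mathcal D(\rho,d)}\mathbb E\|\widehat\nu-\mathcal P\|\gtrsim\mathfrak R_m+\min\{d,\ \rho\,\mathfrak R_{n\rho^2}\}.$$
In symmetric classification, the same bound holds for the expected excess target risk of every algorithm with output in $\mathcal H$. Both statements remain true for pairs restricted to $|d\mathcal P/d\mathcal Q-1|\le\rho$.

Simpler weightings do no better, up to a constant, than the better of the two samples.

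**Theorem 3.** Let $\mathsf q\in\Delta_{m+n}$ be fixed in advance, or let $\mathsf q=\alpha\widehat{\mathcal Q}+(1-\alpha)\widehat{\mathcal P}$, where $\alpha\in[0,1]$ may depend arbitrarily on the samples. Then
$$\sup_{\mathcal D(\rho,1)}\mathbb E\,\mathrm{Dis}(\mathcal P,\mathsf q)\gtrsim\mathfrak R_m+\min\{\rho\,\mathfrak R_1,\ \mathfrak R_n\}.$$

**Corollary 4.** Suppose $\mathfrak R_k\to0$. On $\mathcal D(\rho,1)$, $\alpha$-reweighting attains the minimax discrepancy up to a factor independent of $m,n,\rho$ if and only if $\sup_k\sqrt k\,\mathfrak R_k<\infty$.

**Interpreting the bounds.** The difference $\mathcal P-\mathcal Q$ has mass of order $\rho$. The term $\rho\,\mathfrak R_{n\rho^2}$ says that $n$ target points are worth $n\rho^2$ points drawn directly from this difference.

The upper bound assumes only closeness in total variation, while the lower bound holds for uniformly close densities. The same rate therefore holds for every model in between. Examples are $\chi^2(\mathcal P\|\mathcal Q)\le\rho^2$ and the contamination model $\mathcal Q=(1-\rho)\mathcal P+\rho\,\mathcal N$.

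For $\rho=1$ the rate is $\mathfrak R_m+\min\{d,\mathfrak R_n\}$, which one of the two samples attains alone. Thus a bound on the discrepancy alone gives learned weights no minimax advantage.

**Example.** Consider symmetric classification with $1$-Lipschitz functions on $[0,1]^D$, $D\ge3$. Then $\mathfrak R_k$ is of order $k^{-1/D}$, with constants depending on $D$. For $n\rho^2\ge1$, the rates are as follows.

| Weights | Worst-case discrepancy | At $\rho=n^{-1/D}$, $m\ge n^2$ |
|---|---|---|
| Fixed or per-domain | $m^{-1/D}+\min\{\rho,n^{-1/D}\}$ | $n^{-1/D}$ |
| Learned | $m^{-1/D}+\rho^{1-2/D}n^{-1/D}$ | $n^{-2(D-1)/D^2}$ |

With ample source data, learned weights reach accuracy $\epsilon\ll\rho$ from about $\rho^{D-2}\epsilon^{-D}$ target points, in place of $\epsilon^{-D}$.

## 4 Reweighting algorithm

**An approximation theorem.** For a bounded set $V\subset\mathbb R^n$, write
$$\|x\|_V=\sup_{v\in V}|\langle v,x\rangle|,\qquad r_k(V)=\max_{i_1,\dots,i_k\in[n]}\frac1k\,\mathbb E\Big\|\sum_{t=1}^k\varepsilon_te_{i_t}\Big\|_V .$$
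The indices may repeat.

**Theorem 5.** For every bounded $V\subset\mathbb R^n$ and every integer $k\ge1$, there is a finite set $G\subset\mathbb R^n$ with
$$V\subset G+C\,r_k(V)[-1,1]^n,\qquad \frac1n\,\mathbb E\|\varepsilon\|_G\le C\,r_k(V)\sqrt{k/n}.$$

Taking a sup-norm cover and counting its elements would lose logarithmic factors. Even $\{e_1,\dots,e_n\}$ has no cover of size independent of $n$ at scales below $1/2$. Theorem 5 controls the complexity of $G$ without controlling its size.

**The algorithm.** Let $k=\lceil n\rho^2\rceil$. If $k=1$ or $d\le\rho\mathfrak R_k$, return $\mathsf q=\widehat{\mathcal Q}$. Otherwise proceed as follows.

1. Pair the $i$th target point with the $i$th source point, for $i\le n$. Put each pair in random order $(a_i,b_i)$. Set $\sigma_i=1$ if $a_i$ is the target point and $\sigma_i=-1$ otherwise.
2. Apply Theorem 5 to $V=\{(f(a_i)-f(b_i))_{i\le n}:f\in F\}$, without looking at $\sigma$. Since $r_k(V)\le\mathfrak R_k$, this gives $G$ and $\lambda=C\mathfrak R_k$ with
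$$\|x\|_V\le\|x\|_G+\lambda\|x\|_1\ \text{ for all }x,\qquad\mathbb E\|\varepsilon\|_G\le\lambda\sqrt{nk}.\tag{1}$$
3. Compute
$$\widehat\theta\in\operatorname*{argmin}_{\vartheta\in\mathbb R^n}\ \|\sigma-\vartheta\|_G+\lambda\|\vartheta\|_1,\qquad\widehat\Gamma=\frac1n\sum_{i=1}^n\widehat\theta_i(\delta_{a_i}-\delta_{b_i}).$$
4. Return $\mathsf q\in\Delta_{m+n}$ minimizing $\|\mathsf q-(\widehat{\mathcal Q}+\widehat\Gamma)\|$.

Steps 3 and 4 are convex programs. Like the weight objective of Awasthi et al., step 3 combines a discrepancy with an $\ell_1$ penalty, but it measures the discrepancy over the simpler class $G$. To make step 2 measurable, first round $V$ to a grid of mesh $\mathfrak R_k$. This leaves finitely many cases and changes only the constant in (1).

**Discrepancy estimation.** The plug-in estimate $\mathrm{Dis}(\widehat{\mathcal P},\widehat{\mathcal Q})$ can have error of order $\mathfrak R_n$ even when $\mathcal P=\mathcal Q$. The estimate $\|\widehat\Gamma\|$ can do better, using only $n$ points from each domain. Put $\widehat\Gamma=0$ when $k=1$.

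**Proposition 6.** If $\mathrm{TV}(\mathcal P,\mathcal Q)\le\rho$, then $\mathbb E\|\widehat\Gamma-(\mathcal P-\mathcal Q)\|\lesssim\rho\,\mathfrak R_{n\rho^2}$.

**Unknown distance.** At a fixed confidence level, $\rho$ need not be known.

**Theorem 7.** For each $\delta\in(0,1)$, there is a rule that does not use $\rho$ and has the following property. If $\mathrm{TV}(\mathcal P,\mathcal Q)\le\rho$, then with probability at least $1-\delta$,
$$\mathrm{Dis}(\mathcal P,\mathsf q)\lesssim\delta^{-1}\big(\mathfrak R_m+\rho\,\mathfrak R_{n\rho^2}\big).$$

## 5 Conclusion

When the source and target are close in total variation, the sequence $(\mathfrak R_k)$ determines both the optimal rate of sample reweighting and the gain from learning individual weights. The results are statistical: we give no efficient construction of $G$ for a general class. The discrepancy rate is exact for every bounded loss. The matching bound on excess risk is proved for symmetric classification with output in $\mathcal H$, and faster excess-risk rates are possible for other losses.

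## Appendix A. Related work

**Adaptation theory.** Per-domain weights were analyzed by Ben-David et al. (2010) and recently by Chen and Feng (2026). Hanneke and Kpotufe (2024) describe transfer through moduli relating source and target excess risks. For convex losses and classes, their moduli give no improvement over the better single sample. Our Lipschitz example is convex, so its gain comes from information that those moduli do not record.

**Gains from combining samples.** Xiang et al. (2026) and Zamolodtchikov (2026) obtain rates faster than either sample in smooth regression, under assumptions on the designs or on a known link between the tasks. Bastani (2021) and Bhattacharyya et al. (2024) exploit closeness of parameters in $\ell_1$. Correcting a source estimate by an $\ell_1$-regularized term is familiar from that work. Uppal et al. (2020) study contamination under Besov integral probability metrics, without a clean sample.

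**Sup-norm approximation.** Sup-norm entropy bounds in terms of shattering were proved by Alon et al. (1997), and improved by Rudelson and Vershynin (2006) and Aiyer et al. (2026). The last paper reaches the optimal order $\log n$ at a fixed, sufficiently large scale. Theorem 5 concerns a different quantity and has no logarithm in $n$ or in the scale.

**Techniques.** Several ingredients are adapted from earlier work.

- Estimating through a designed family of linear tests follows Juditsky and Nemirovski (2020). The program for Theorem 7 has the form of the Dantzig selector (Candès and Tao, 2007).
- Lemma 8 combines Maurey's empirical method with the equal-norm argument for type 2 attributed to James.
- Lemma 10 is close to the entropy bounds of Rudelson and Vershynin. Its proof uses the uniform convexity idea of Bourgain et al. (1989).
- Lemma 11 is a "few vectors suffice" statement in the spirit of Tomczak-Jaegermann (1979), with log-cardinality in place of rank.
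- The conditioning step in Proposition 13 is the pinning argument of Montanari (2008) and Raghavendra and Tan (2012), followed by a sequential coupling of the kind introduced by Marton.

## Appendix B. Minimax bounds: theorems and proofs

### B.1 Weighted Rademacher averages

Let $(u_z)$ be a bounded family in a seminormed space, and let $r_k=\sup_{z_1,\dots,z_k}\frac1k\mathbb E\|\sum_t\varepsilon_tu_{z_t}\|$. Both $\mathfrak R_k$ and $r_k(V)$ have this form. We use the Khinchin–Kahane inequality $\mathbb E\|S\|^2\le2(\mathbb E\|S\|)^2$ for Rademacher sums $S$ (Latała and Oleszkiewicz, 1994).

**Lemma 8.** The sequence $r_k$ is nonincreasing and $kr_k$ is nondecreasing. For all points $z_t$, real weights $w_t$ and integers $k\ge1$,
$$\mathbb E\Big\|\sum_t\varepsilon_tw_tu_{z_t}\Big\|\le5r_k\max\{\|w\|_1,\sqrt k\|w\|_2\}.\tag{2}$$
In particular,
$$r_j\le5r_k\max\{1,\sqrt{k/j}\}\quad\text{for all }j.\tag{3}$$

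*Proof.* An average of $k+1$ terms is the mean of its leave-one-out averages, so $r_{k+1}\le r_k$. Adding an independent centered term cannot decrease an expected norm, so $kr_k$ is nondecreasing. Hence $Nr_N\le(N+k)r_k$ for all $N$.

For (2), we may assume $w\ge0$, $\|w\|_1\le k$ and $\|w\|_2^2\le k$. Replace each weight $w_t\le1$ by an independent Bernoulli variable with mean $w_t$. By Jensen's inequality, these terms contribute at most $2kr_k$.

For each $w_t>1$, let $S_t$ be an independent sum of $\lceil w_t^2\rceil$ signs. It is symmetric, and $\mathbb E|S_t|\ge w_t/\sqrt2$. At most $2k$ signs are used in total. By the contraction principle and Jensen's inequality, these terms contribute at most $\sqrt2\,\mathbb E\|\sum_tS_tu_{z_t}\|\le2\sqrt2\,kr_k$. ∎

### B.2 Proofs of Proposition 6 and Theorem 1

If $k=1$, both results follow from $\|\mathcal P-\mathcal Q\|\le\min\{d,\rho\mathfrak R_1\}$. The case $d\le\rho\mathfrak R_k$ of Theorem 1 follows in the same way. Assume now that $k\ge2$, so that $k\le2n\rho^2$.

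**Estimating the difference.** The triples $(a_i,b_i,\sigma_i)$ are i.i.d. Let $\theta_i=\mathbb E[\sigma_i\mid a_i,b_i]$. This is the density of $\frac12(\mathcal P\otimes\mathcal Q-\mathcal Q\otimes\mathcal P)$ with respect to the law $\frac12(\mathcal P\otimes\mathcal Q+\mathcal Q\otimes\mathcal P)$ of $(a_i,b_i)$. Therefore
$$\mathbb E|\theta_i|=\mathrm{TV}(\mathcal P\otimes\mathcal Q,\mathcal Q\otimes\mathcal P)\le2\rho,\qquad\mathbb E\big[\theta_i(f(a_i)-f(b_i))\big]=(\mathcal P-\mathcal Q)(f).$$
Let $\Gamma=\frac1n\sum_i\theta_i(\delta_{a_i}-\delta_{b_i})$. Symmetrization, (2) and $|\theta_i|\le1$ give
$$\mathbb E\|\Gamma-(\mathcal P-\mathcal Q)\|\le10\,\mathfrak R_k\big(2\rho+\sqrt{k/n}\big)\lesssim\rho\mathfrak R_k.\tag{4}$$

Given $(a,b)$, the set $G$ is fixed and the $\sigma_i$ are independent signs with means $\theta_i$. Symmetrization gives
$$\mathbb E\big[\|\sigma-\theta\|_G\,\big|\,a,b\big]\le2\,\mathbb E_\varepsilon\|\varepsilon\|_G.\tag{5}$$
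By (1), the triangle inequality and the optimality of $\widehat\theta$,
$$n\|\widehat\Gamma-\Gamma\|=\|\widehat\theta-\theta\|_V\le2\big(\|\sigma-\theta\|_G+\lambda\|\theta\|_1\big).$$
Hence $\mathbb E\|\widehat\Gamma-\Gamma\|\le4\lambda(\sqrt{k/n}+\rho)\lesssim\rho\mathfrak R_k$. Together with (4), this proves Proposition 6.

**Good weights exist.** Write $\mathcal P=(1-\rho)\mathcal M+\rho\mathcal P'$ and $\mathcal Q=(1-\rho)\mathcal M+\rho\mathcal Q'$ for probability measures $\mathcal M,\mathcal P',\mathcal Q'$. Generate the samples from these mixtures. Let $\widehat{\mathcal M}$ be the empirical measure of the $N_1$ source points drawn from $\mathcal M$, and let $\widehat{\mathcal P}'$ be that of the $N_2$ target points drawn from $\mathcal P'$. If a count is zero, use any point of the corresponding sample.

Set $\mathsf q^*=(1-\rho)\widehat{\mathcal M}+\rho\widehat{\mathcal P}'$. A binomial variable $N$ satisfies $\mathbb E[1/(N\vee1)]\le2/\mathbb EN$, and (3) gives $\mathfrak R_j\le5\mathfrak R_K(1+K/j)$. Using $K=m$ and $K=k$,
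$$\mathbb E\|\mathsf q^*-\mathcal P\|\le(1-\rho)\,\mathbb E\mathfrak R_{N_1\vee1}+\rho\,\mathbb E\mathfrak R_{N_2\vee1}\le15\,\mathfrak R_m+25\,\rho\mathfrak R_k.\tag{6}$$

Since $\mathsf q^*$ is feasible in step 4,
$$\|\mathsf q-\mathcal P\|\le\|\mathsf q^*-\mathcal P\|+2\|\widehat{\mathcal Q}-\mathcal Q\|+2\|\widehat\Gamma-(\mathcal P-\mathcal Q)\|.\tag{7}$$
Taking expectations proves Theorem 1. The proof is unchanged if step 4 requires the total source weight to be $1-\rho$. ∎

### B.3 Proof of Theorem 2

Fix an integer $K$ and $\gamma\in[0,1]$. Choose $u_i=\delta_{a_i}-\delta_{b_i}$, $i\le K$, such that $U_s=\sum_is_iu_i$ satisfies $\mathbb E\|U_\varepsilon\|\ge K\mathfrak R_K/2$. For $s\in\{\pm1\}^K$, define
$$\mathcal P_0=\frac1{2K}\sum_i(\delta_{a_i}+\delta_{b_i}),\qquad\mathcal P_s=\mathcal P_0+\frac\gamma{2K}U_s.$$
Then $|d\mathcal P_s/d\mathcal P_0-1|\le\gamma$. Define the *regret* of $f\in F\cup(-F)$ as $\|\mathcal P_s-\mathcal P_0\|-(\mathcal P_s-\mathcal P_0)(f)$.

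**Lemma 9.** Suppose $\gamma\sqrt{N/K}\le1/400$. For every rule choosing $\widehat f$ from $N$ draws of $\mathcal P_s$, there is an $s$ with $\|\mathcal P_s-\mathcal P_0\|\le16\gamma\mathfrak R_K$ and expected regret at least $\gamma\mathfrak R_K/16$.

*Proof.* Let $s$ be uniform. A draw consists of a uniform index $i$ and a coin with probability $(1+\gamma s_i)/2$ of selecting $a_i$. Reveal both to the rule.

Condition on the indices, and let $N_i$ count the occurrences of $i$. The two possible laws of the coins at $i$ have Hellinger affinity $(1-\gamma^2)^{N_i/2}$, so their total variation is at most $t_i=\min\{1,\gamma\sqrt{N_i}\}$. We can therefore generate these coins, with probability $1-t_i$, from a law that does not depend on $s_i$.

Let $I$ be the set of indices where this does not happen. It is independent of $s$, and $\mathbb E|I|\le K\gamma\sqrt{N/K}\le K/400$. Given $I$, $s_I$ and the data, the other signs are uniform. By (2),
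$$\mathbb E\,U_s(\widehat f)\le\mathbb E\Big\|\sum_{i\in I}s_iu_i\Big\|\le5\mathfrak R_K\,\mathbb E\sqrt{K|I|}\le K\mathfrak R_K/4.$$

Thus $\|U_s\|-U_s(\widehat f)$ has mean at least $K\mathfrak R_K/4$. It is at most $2\|U_s\|$, and $\mathbb E\|U_s\|^2\le2(K\mathfrak R_K)^2$. The event $\|U_s\|>32K\mathfrak R_K$ therefore contributes at most $K\mathfrak R_K/8$ to that mean. Some $s$ outside this event has conditional mean at least $K\mathfrak R_K/8$. Multiply by $\gamma/(2K)$. ∎

An estimator $\widehat\nu$ yields a rule: maximize $(\widehat\nu-\mathcal P_0)(f)$ over $F\cup(-F)$, to arbitrary accuracy. Its regret is at most $2\|\widehat\nu-\mathcal P_s\|$, up to that accuracy.

In symmetric classification, we may take $a_i=(x_i,1)$ and $b_i=(x_i,-1)$. Every hypothesis then has risk $1/2$ under $\mathcal P_0$. Since $\mathcal H=-\mathcal H$, the excess risk of $h$ under $\mathcal P_s$ equals the regret of $-\ell\circ h$.

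Now apply Lemma 9 twice.

- Take $K=N=m+n$, $\gamma=1/400$ and $\mathcal P=\mathcal Q=\mathcal P_s$. This gives a lower bound of order $\mathfrak R_{m+n}\ge\mathfrak R_m/2$.
- Take $K=\lceil n\rho^2\rceil$, $N=n$, $\gamma=\min\{\rho/400,\ d/(16\mathfrak R_K)\}$, $\mathcal Q=\mathcal P_0$ and $\mathcal P=\mathcal P_s$. The source sample is independent of $s$. This gives a lower bound of order $\min\{d,\rho\mathfrak R_K\}$.

Both pairs lie in $\mathcal D(\rho,d)$ and satisfy the density condition. ∎

### B.4 Proofs of Theorem 3 and Corollary 4

Averaging fixed weights over permutations within each sample cannot increase the expected discrepancy. It therefore suffices to treat $\alpha$-reweighting. Let $\mathcal E$ be its worst-case expected discrepancy, and let $k=\lceil n\rho^2\rceil$.

Theorem 2 gives $\mathcal E\gtrsim\mathfrak R_m+\rho\mathfrak R_k$, which settles the case $k=1$. For $k\ge2$, (3) gives
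$$\rho\mathfrak R_k\gtrsim\mathfrak R_1/\sqrt n.\tag{8}$$

By Theorem 2 with $m=n$, there is a $\mathcal P$ for which $U=\widehat{\mathcal P}-\mathcal P$ has $\mathbb E\|U\|\gtrsim\mathfrak R_n$. Choose $z$ with $\|\delta_z-\mathcal P\|\ge\mathfrak R_1/3$. Put $\beta=\rho(\delta_z-\mathcal P)$ and $\mathcal Q=\mathcal P+\beta$, and fix $f_0\in F$ with $|\beta(f_0)|\ge\|\beta\|/2$.

The quantity $e=\|(1-\alpha)U+\alpha\beta\|$ has mean at most $\mathcal E+\mathfrak R_m$. Evaluating at $f_0$ gives $\alpha\|\beta\|\le2e+2|U(f_0)|$. Also, $(1-\alpha)\|U\|\le e+\alpha\|\beta\|$. Hence
$$\min\{\|\beta\|,\|U\|\}\le5e+4|U(f_0)|.$$
By the Efron–Stein inequality, both $\|U\|$ and $U(f_0)$ have variance at most $\mathfrak R_1^2/n$. Taking expectations and using (8),
$$\min\{\rho\mathfrak R_1/3,\ \mathbb E\|U\|\}\le5\mathcal E+5\mathfrak R_m+5\mathfrak R_1/\sqrt n\lesssim\mathcal E.$$
This proves Theorem 3.

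For Corollary 4, first suppose $\sqrt j\,\mathfrak R_j\le K\mathfrak R_1$ for all $j$. If $k=1$, the source sample attains the minimax rate. If $k\ge2$, (8) gives $\mathfrak R_n\lesssim K\rho\mathfrak R_k$, so the target sample attains it within a factor $O(K)$.

Conversely, take $\rho=\mathfrak R_n/\mathfrak R_1$ and let $m\to\infty$. The ratio of the rates in Theorems 3 and 1 tends to $\mathfrak R_1/\mathfrak R_{n\rho^2}$. This is unbounded whenever $n\mathfrak R_n^2$ is unbounded. ∎

### B.5 Proof of Theorem 7

For $l\ge0$, let $k_l$ be the largest $j\le n$ with $\sqrt j\,\mathfrak R_j\le2^l\mathfrak R_1$. Let $G_l$ be the set from step 2 with parameter $k_l$. After discarding elements not used to approximate $V$, its entries are $O(\mathfrak R_1)$.

By (1), $2^{-l}\|\varepsilon\|_{G_l}$ has mean $O(\mathfrak R_1\sqrt n)$. By the Efron–Stein inequality, its standard deviation is $O(2^{-l}\mathfrak R_1\sqrt n)$. Summing these deviations, the seminorm $\|x\|_*=\sup_l2^{-l}\|x\|_{G_l}$ satisfies $\mathbb E\|\varepsilon\|_*\le C_1\mathfrak R_1\sqrt n$ for an absolute constant $C_1$.

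Skip the initial test of the algorithm, and replace the program in step 3 by
$$\min_\vartheta\|\vartheta\|_1\quad\text{subject to}\quad\|\sigma-\vartheta\|_*\le4C_1\mathfrak R_1\sqrt n/\delta.$$
By the argument for (5) and Markov's inequality, $\theta$ is feasible with probability at least $1-\delta/2$. On that event, $\|\widehat\theta\|_1\le\|\theta\|_1$.

Suppose $k=\lceil n\rho^2\rceil\ge2$, and let $l\ge0$ be least with $\sqrt k\,\mathfrak R_k\le2^l\mathfrak R_1$. Then $k_l\ge k$, and minimality and (3) give $2^l\le5\sqrt k\,\mathfrak R_k/\mathfrak R_1$. On the feasibility event, (1) gives
$$\|\widehat\Gamma-\Gamma\|\le\frac{2^l\|\widehat\theta-\theta\|_*+C\mathfrak R_k\|\widehat\theta-\theta\|_1}n\lesssim\frac{\rho\mathfrak R_k}\delta+\frac{\mathfrak R_k\|\theta\|_1}n.$$
If $k=1$, use instead $\|\widehat\Gamma\|\le\mathfrak R_1\|\theta\|_1/n$, $\|\mathcal P-\mathcal Q\|\le\rho\mathfrak R_1$ and $\mathsf q^*=\widehat{\mathcal Q}$.

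In both cases, on the feasibility event, (7) bounds the error by $C\rho\mathfrak R_k/\delta$ plus a nonnegative variable with mean $O(\mathfrak R_m+\rho\mathfrak R_k)$. For $k\ge2$ this uses (4) and (6). A second application of Markov's inequality finishes the proof. ∎

## Appendix C. Proof of the approximation theorem

We first approximate the class in $L_6$ by $e^{O(k)}$ of its members (Lemma 10), and bound the complexity of those members (Lemma 11). The main work is to pass from $L_6$ to the sup norm. We do this in dual form (Proposition 13).

In Sections C.1–C.3, $V\subset\mathbb R^n$ is finite and $r_k(V)\le2$. By (3), $r_j(V)\le10\sqrt{k/j}$ for $j\le k$. In particular, all entries of $V$ are at most $10\sqrt k$ in absolute value.

Let $A=\{0,\pm e_1,\dots,\pm e_n\}$. For $\|x\|_1\le1$, let $p_x$ be the law on $A$ with mass $|x_i|$ at $\mathrm{sign}(x_i)e_i$ and the remaining mass at $0$. Its mean is $x$. For i.i.d. $W_t\sim p_x$, symmetrization gives
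$$\mathbb E\Big\|\frac1j\sum_{t\le j}W_t-x\Big\|_V\le2r_j(V).\tag{9}$$
For a probability $\mu$ on $[n]$, let $p^\mu$ have mass $\mu_i/4$ at each of $\pm e_i$ and mass $1/2$ at $0$. Then
$$\mathrm{KL}(p_x\|p^\mu)\le\log4+\sum_i|x_i|\log(|x_i|/\mu_i).\tag{10}$$

### C.1 Entropy and small subclasses

**Lemma 10.** For every probability $\mu$ on $[n]$ and every integer $1\le j\le k$, the set $V$ has a partition into at most $e^{15j}$ cells of $L_6(\mu)$-diameter at most $C_2\sqrt{k/j}$, where $C_2=2^{20}$.

*Proof.* Suppose $v_1,\dots,v_M\in V$ lie in an $L_6(\mu)$-ball with center $v_0$ and radius $R>2^{15}r_j(V)$, and are pairwise more than $R/2$ apart. Put $w_a=(v_a-v_0)/R$ and $x_a=(\mu_iw_{a,i}^5)_i$. Then $\|x_a\|_1\le1$. The inequality $(s^5-t^5)(s-t)\ge2^{-4}(s-t)^6$ gives, for $a\ne b$,
$$2\|x_a-x_b\|_V\ge\langle x_a-x_b,v_a-v_b\rangle\ge2^{-10}R.$$
So the $x_a$ are more than $16r_j(V)$ apart. By (9) and Markov's inequality, $j$ draws from $p_{x_a}$ identify $a$ with probability at least $3/4$.

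By (10), $\mathrm{KL}(p_{x_a}\|p^\mu)\le\log4+5\int w_a^6\,d\mu\le7$. Fano's inequality gives $\frac34\log M\le7j+\log2$, so $\log M\le11j$.

Let $R_l=2^{19-l}\sqrt k$. One ball of radius $R_0$ contains $V$. For $4^l\le k$, the preceding bound covers the part of $V$ in any ball of radius $R_l$ by $\exp(11\cdot4^l)$ balls of radius $R_{l+1}$. Iterate up to the largest $l$ with $4^l\le j$. ∎

We need two standard facts about a centered Gaussian process $(Z_t)$ on a finite set $T$. Diameters and closed balls $B(t,r)$ refer to its canonical pseudometric.

**(G1)** There are partitions $\mathcal B_l$ of $T$, $l\ge0$, with $|\mathcal B_l|\le2^{2^l}$ and
$$\max_t\sum_l2^{l/2}\operatorname{diam}\mathcal B_l(t)\lesssim\mathbb E\max_tZ_t,$$
where $\mathcal B_l(t)$ is the cell containing $t$. This is the majorizing measure theorem (Talagrand, 2014).

**(G2)** With the supremum taken over probabilities $\pi$ on $T$,
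$$\mathbb E\max_tZ_t\lesssim\operatorname{diam}T+\sup_\pi\ \mathbb E_{t\sim\pi}\int_0^\infty\sqrt{\log\frac1{\pi(B(t,r))}}\,dr.$$
This is the dual form of Fernique's bound (see Borst et al., 2020, Section 1.2.2).

**Lemma 11.** If $T\subset V$ and $|T|\le e^{15k}$, then $r_N(T)\lesssim\sqrt{k/N}$ for every $N$.

*Proof.* Let $\mu$ be the empirical law of any $N$ indices. Let $(Z_t)_{t\in T}$ be the centered Gaussian process whose covariance is the $L_2(\mu)$ inner product. Rademacher averages are bounded by a constant times Gaussian averages, and each $Z_t$ has standard deviation at most $10\sqrt k$. It thus suffices to prove $\mathbb E\max_tZ_t\lesssim\sqrt k$. Since $\operatorname{diam}T\le20\sqrt k$, we need only bound the integral in (G2), for a fixed $\pi$.

Draw $X_1,\dots,X_k$ independently from $\mu$. Write $|\cdot|_\mu$ for the $L_2(\mu)$ norm and $|\cdot|_X$ for its empirical version. Applying (2) conditionally on the absolute values of standard Gaussians $g_i$ gives
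$$\mathbb E_g\max_{t\in T}k^{-1/2}\sum_{i\le k}g_it_{X_i}\le10\sqrt k.$$
By (G1), there are partitions $\mathcal B_l$, depending on $X$, with
$$\max_t\sum_l2^{l/2}\operatorname{diam}_X\mathcal B_l(t)\lesssim\sqrt k.\tag{11}$$

Fix $j=2^l\le k$. Let $\mathcal A_l$ be the partition of $T$ from Lemma 10, with diameter bound $D_l=C_2\sqrt{k/j}$, and put $\tau_l=(72j/k)^{1/4}D_l$. Call a pair $s,t$ in the same cell of $\mathcal A_l$ *bad* if
$$|s-t|_\mu>\max\{2|s-t|_X,\ \tau_l\}.$$
For i.i.d. nonnegative $Y_i$, Chernoff's method with $e^{-y}\le1-y+y^2/2$ gives
$$\mathbb P\Big(\frac1k\sum_iY_i\le\frac{\mathbb EY}4\Big)\le\exp\Big(-\frac{k(\mathbb EY)^2}{4\,\mathbb EY^2}\Big).$$
Take $Y_i=(s_{X_i}-t_{X_i})^2$, so that $\mathbb EY^2\le D_l^4$. Each pair is then bad with probability at most $e^{-18j}$.

The common refinement of $\mathcal A_l$ and $\mathcal B_l$ has at most $e^{16j}$ cells. Draw $t\sim\pi$ independently of $X$. Except with probability $e^{-j}$, its cell has $\pi$-mass at least $e^{-17j}$. By Markov's inequality, except with probability $2e^{-j}$, the points forming a bad pair with $t$ have mass at most $e^{-17j}/2$.

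Let $\varrho_l(t)$ be the least radius of an $L_2(\mu)$-ball around $t$ with mass at least $e^{-18j}$. Outside the two exceptional events, $\varrho_l(t)\le2\operatorname{diam}_X\mathcal B_l(t)+\tau_l$. Therefore
$$\mathbb E\varrho_l(t)\le2\,\mathbb E\operatorname{diam}_X\mathcal B_l(t)+\tau_l+60\sqrt k\,e^{-2^l}.$$
Let $L=\lfloor\log_2k\rfloor$. Since $2^{l/2}\tau_l\lesssim\sqrt k\,(2^l/k)^{1/4}$, (11) yields $\sum_{l\le L}2^{l/2}\mathbb E\varrho_l(t)\lesssim\sqrt k$.

Splitting the integral in (G2) at the radii $\varrho_l(t)$ bounds it by
$$C\sqrt k+C\sum_{l\le L}2^{l/2}\varrho_l(t)+\varrho_L(t)\sqrt{\log(1/\pi(t))}.$$
Finally, $\sqrt{\log(1/\pi(t))}\le\sqrt{15k}+(|T|\pi(t))^{-1/2}$. The first term is $O(2^{L/2})$. The second has $\pi$-mean at most $1$, and $\varrho_L\le20\sqrt k$. The expected integral is thus $O(\sqrt k)$. ∎

### C.2 Large values on a sample

Fix $M>0$, and write $\psi_s(y)=(|y|-sM)_+$.

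**Lemma 12.** If $W_1,\dots,W_j$ are i.i.d. in $A$, then
$$\mathbb E\max_{v\in V}\frac1j\sum_t\psi_3(\langle v,W_t\rangle)\le\max_{v\in V}\mathbb E\,\psi_1(\langle v,W_1\rangle)+C\big(M^{-1}+\sqrt{k/j}\big).$$

*Proof.* Let $(W'_t)$ be an independent copy. The left side minus the first term on the right is at most
$$\mathbb E\max_{v\in V}\frac1j\sum_t\big[\psi_3(\langle v,W_t\rangle)-\psi_1(\langle v,W'_t\rangle)\big].$$
Lemma 10, with parameter $k$, gives a set $T\subset V$ of size at most $e^{15k}$ that approximates $V$ within $C_2$ in the empirical $L_2$ norm of the $2j$ draws. Choose $T$ as a function of their multiset.

Since $\psi_{s+1}(y)\le\psi_s(y')+(y-y')^2/M$, the display is at most
$$\frac CM+\mathbb E\max_{v\in T}\frac1j\sum_t\big[\psi_2(\langle v,W_t\rangle)-\psi_2(\langle v,W'_t\rangle)\big].$$
Swapping $W_t$ and $W'_t$ leaves $T$ unchanged, so we may insert random signs. As $\psi_2$ is $1$-Lipschitz, the contraction inequality bounds the last term by $2\,\mathbb E\,r_j(T)$. Apply Lemma 11. ∎

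### C.3 The dual inequality

Call a finitely supported random vector $x$ *admissible* if $\|x\|_1\le1$ almost surely and
$$\mathbb Ee^{\langle a,x\rangle}\le e^{\|a\|_2^2/(2nk)}\quad\text{for all }a\in\mathbb R^n.\tag{12}$$
By Jensen's inequality, conditional expectations preserve both conditions.

**Proposition 13.** Suppose also that $\frac1n\sum_iv_i^6\le C_2^6$ for all $v\in V$. There is an absolute constant $\kappa$ such that $\mathbb E\|x\|_V\le\kappa$ for every admissible $x$.

The Cauchy–Schwarz inequality proves this when $n\,\mathbb E\|x\|_2^2$ is bounded. We reduce to that case by repeatedly replacing $x$ with a posterior mean. Paying a constant for each replacement would give an unbounded total. We instead pay for the $\ell_1$ mass that each replacement cancels, and these masses sum to at most one.

*Proof.* For a law $p$ on $A$, define
$$\Phi_j(p)=\mathbb E\Big\|\frac1j\sum_{t\le j}W_t\Big\|_V,\qquad W_t\text{ i.i.d. with law }p.$$
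This is nonincreasing in $j$. For $j\ge k$, Jensen's inequality and (9) give
$$\|x\|_V\le\Phi_j(p_x)\le\|x\|_V+4.\tag{13}$$
Put $j(u)=\lceil ku^{1/10}\rceil$.

**Claim.** There is an absolute constant $u_0\ge2$ with the following property. If $u\ge u_0$ and $x$ is admissible with $n\,\mathbb E\|x\|_2^2\le u$, then some admissible $x'$ has $n\,\mathbb E\|x'\|_2^2\le u/2$ and
$$\mathbb E\Phi_{j(u)}(p_x)\le\mathbb E\Phi_{j(u/2)}(p_{x'})+10\big(\mathbb E\|x\|_1-\mathbb E\|x'\|_1\big)+Cu^{-1/20}.\tag{14}$$

To prove the claim, set
$$j=j(u),\qquad B=\lceil u^{4/5}\rceil,\qquad M=u^{3/10},\qquad L=\log(4+4u).$$

*Step 1: conditioning.* Given $x$, draw $W_1,\dots,W_{Bj}$ independently from $p_x$. Let $\bar p_s=\mathbb E[p_x\mid W_1,\dots,W_s]$, and let $\mu$ be uniform on $[n]$. By (10) and the concavity of the logarithm,
$$\mathbb E\,\mathrm{KL}(p_x\|p^\mu)\le\log4+\log\mathbb E\big[n\|x\|_2^2+1-\|x\|_1\big]\le L.$$
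By convexity, $h_s=\mathbb E\,\mathrm{KL}(\bar p_s\|p^\mu)$ lies in $[0,L]$. Since $(\bar p_s)$ is a martingale, $h_{s'}-h_s=\mathbb E\,\mathrm{KL}(\bar p_{s'}\|\bar p_s)$ for $s'\ge s$.

Some $J\in\{0,j,\dots,(B-1)j\}$ therefore has $h_{J+j}-h_J\le L/B$. Pinsker's inequality gives
$$\mathbb E\,\mathrm{TV}(\bar p_{J+t},\bar p_J)\le\sqrt{L/B}\qquad(0\le t\le j).\tag{15}$$
Define $x'=\mathbb E[x\mid W_1,\dots,W_J]$.

*Step 2: the second moment decreases.* Apply the variational formula for relative entropy, together with (12) at $a=nkx'$. It shows that $\frac{nk}2\|x'\|_2^2$ is at most the relative entropy of the posterior of $x$ with respect to its prior. The mean of that entropy is the mutual information between $x$ and $W_1,\dots,W_J$, which is at most $JL$. Hence
$$n\,\mathbb E\|x'\|_2^2\le2JL/k\le8u^{9/10}L\le u/2$$
once $u_0$ is large enough.

*Step 3: replacing $p_x$ by $\bar p_J$.* Given all earlier draws, $W_{J+t}$ has law $\bar p_{J+t-1}$. For $t=1,\dots,j$ in turn, use fresh randomness to draw $W'_t$ given $W_{J+t}$, according to a maximal coupling of $\bar p_{J+t-1}$ and $\bar p_J$.

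Conditionally on $W_1,\dots,W_J$, the $W'_t$ are then i.i.d. with law $\bar p_J$. By (15), $\mathbb P(W'_t\ne W_{J+t})\le\sqrt{L/B}$. For every $v$,
$$|\langle v,W_{J+t}-W'_t\rangle|\le6M\,\mathbf 1\{W_{J+t}\ne W'_t\}+\psi_3(\langle v,W_{J+t}\rangle)+\psi_3(\langle v,W'_t\rangle).$$

Apply Lemma 12 to $(W_{J+t})$ given $x$, and to $(W'_t)$ given $W_1,\dots,W_J$. Since $\psi_1(y)\le|y|^3/M^2$, the first term of its bound in the former case is
$$\max_{v\in V}\sum_i|x_i|\psi_1(v_i)\le C_2^3\sqrt n\,\|x\|_2/M^2.$$
This has mean $O(\sqrt u/M^2)$. By Jensen's inequality, the corresponding term for $\bar p_J$ has no larger mean. Consequently,
$$\mathbb E\Phi_j(p_x)-\mathbb E\Phi_j(\bar p_J)\lesssim M\sqrt{\frac LB}+\frac{\sqrt u}{M^2}+\frac1M+\sqrt{\frac kj}\lesssim u^{-1/20}.$$

*Step 4: replacing $\bar p_J$ by $p_{x'}$.* Let $c_i=\min\{\bar p_J(e_i),\bar p_J(-e_i)\}$. Then $\bar p_J(\pm e_i)=p_{x'}(\pm e_i)+c_i$, and
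$$\eta:=2\sum_ic_i=\mathbb E\big[\|x\|_1\,\big|\,W_1,\dots,W_J\big]-\|x'\|_1.$$
A draw from $\bar p_J$ can thus be written as $Y+Y'$, where $Y\sim p_{x'}$ and $Y'\in A$ is symmetric with $\mathbb P(Y'\ne0)=\eta$.

Among $j$ independent draws, let $N$ count the nonzero $Y'$. By (2), their sum has expected norm at most $10\,\mathbb E(N+\sqrt{kN})$. The triangle inequality gives
$$\Phi_j(\bar p_J)\le\Phi_j(p_{x'})+10\eta+10\sqrt{k/j}.$$
Combining this with Step 3 and $\Phi_{j(u)}\le\Phi_{j(u/2)}$ proves the claim.

*Iteration.* Every admissible $x$ has $n\,\mathbb E\|x\|_2^2\le n$. Start from $u=2^lu_0\ge n$ and apply the claim $l$ times, ending at a vector $x^\circ$ with $n\,\mathbb E\|x^\circ\|_2^2\le u_0$. The $\ell_1$ terms in (14) telescope to at most $10$, and the last terms form a geometric series. By (13) and the Cauchy–Schwarz inequality,
$$\mathbb E\|x\|_V\le\mathbb E\|x^\circ\|_V+C\le C_2\sqrt{u_0}+C.\qquad∎$$

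### C.4 Proof of Theorem 5

If $r_k(V)=0$, then $V=\{0\}$ by (3) and there is nothing to prove. Otherwise, rescale so that $r_k(V)=1$, and replace $V$ by a finite subset that is a $1$-net in sup norm.

Apply Lemma 10 with $j=k$ and uniform $\mu$. Choose a representative in each cell. Let $T$ be the set of representatives, and let $t(v)$ be the representative of $v$. Lemma 11 gives $\mathbb E\|\varepsilon\|_T\lesssim\sqrt{nk}$. The residual class
$$V'=\{\pm(v-t(v)):v\in V\}$$
has $r_k(V')\le2$ and satisfies the moment assumption of Proposition 13.

**Removing the almost sure bound.** We show that every finitely supported $y$ satisfying (12) has
$$\mathbb E\|y\|_{V'}\le\kappa\,(1+\mathbb E\|y\|_1).\tag{16}$$
Let $\omega=1+\|y\|_1$, and let $\widetilde{\mathbb E}$ denote expectation under the law with density $\omega/\mathbb E\omega$. Put $x=\pm y/\omega$, with an independent uniform sign. Since $\omega\ge1$ and $\cosh-1$ is convex and vanishes at zero,
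$$\widetilde{\mathbb E}e^{\langle a,x\rangle}-1=\frac{\mathbb E\big[\omega\,(\cosh(\langle a,y\rangle/\omega)-1)\big]}{\mathbb E\omega}\le\mathbb E\cosh\langle a,y\rangle-1.$$
Thus $x$ is admissible under the new law. Now (16) follows from $\mathbb E\|y\|_{V'}=\mathbb E\omega\cdot\widetilde{\mathbb E}\|x\|_{V'}$.

**Duality.** Let $g=(g_v)_{v\in V'}$ range over the families with $\|g_v-v\|_\infty\le\kappa$. Let $\mathbf v\in V'$ range over the randomized functions of $\varepsilon$. Both strategy sets are compact and convex, and $\mathbb E\langle g_{\mathbf v},\varepsilon\rangle$ is bilinear. With $\xi=\mathbb E[\varepsilon\mid\mathbf v]$, the minimax theorem gives
$$\min_g\mathbb E\max_{v\in V'}\langle g_v,\varepsilon\rangle=\max_{\mathbf v}\min_g\mathbb E\langle g_{\mathbf v},\xi\rangle=\max_{\mathbf v}\mathbb E\big[\langle\mathbf v,\xi\rangle-\kappa\|\xi\|_1\big].$$
By Jensen's inequality, $y=\xi/\sqrt{nk}$ satisfies (12). By (16), the right side is at most $\kappa\sqrt{nk}$.

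Take a minimizer $g$, and put $G'=\{(g_v-g_{-v})/2:v\in V'\}$. This set is symmetric and approximates $V'$ within $\kappa$ in sup norm. Since $\varepsilon$ is symmetric, $\mathbb E\|\varepsilon\|_{G'}\le\kappa\sqrt{nk}$.

The set $G=T+G'$ approximates the original class within $\kappa+1$ in sup norm, and
$$\mathbb E\|\varepsilon\|_G\le\mathbb E\|\varepsilon\|_T+\mathbb E\|\varepsilon\|_{G'}\lesssim\sqrt{nk}.\qquad∎$$
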